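# Mean-Greedy Backups Defeat Index Sampling in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Parameterized Indexed Networks (PINs) explore by drawing one Gaussian index $z$ per episode and acting greedily on $\nu+mz$. Both the mean $\nu$ and the uncertainty $m$ are bootstrapped from the action with the largest mean. We show that this rule has linear regret on a fixed three-step MDP, even with exact tabular updates, an optimistic prior and arbitrarily inflated noise. The shared index sorts the episodes: pessimistic ones wear down the uncertainty of one branch, so that optimistic ones never enter it. At a constant noise scale, no other index distribution avoids linear regret, and independent indices improve on it by at most a power of an iterated logarithm. We then consider bootstrapping from the action that is greedy at a fixed index $\zeta$. The failure occurs for every $\zeta\le0$, while every $\zeta>0$ admits square-root regret with the same two value tables.

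## 1 Introduction

Randomized value functions are a well-studied route to efficient exploration (Osband et al. 2019; Russo 2019). Index sampling makes them cheap by learning a single model that takes a random index as an extra input. Tan, Xiong and Dwaracherla (2020) take this model to be affine in the index. For their tabular algorithm, Wasserstein TD (WTD), they prove a Bayesian regret bound of $\widetilde O(H^2\sqrt{SAL})$, where $H$ is the horizon, $S$ and $A$ are the numbers of states and actions, and $L$ is the number of episodes.

Their deep agent, PINs, makes two structural changes to WTD. One scalar index is shared by all states and actions within an episode. In addition, the learning target uses the action $\bar a$ that maximizes the mean, which was more stable in their experiments than the action $\tilde a$ that maximizes the sampled value. They present PINs as a heuristic, and the changes look harmless. Uncertainty is still propagated, exploration is temporally consistent, and arbitrarily optimistic episodes still occur infinitely often.

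In this paper, we ask whether the resulting rule explores when function approximation is taken away. It does not, and the cause is not a shortage of noise. A shared index determines both which states an episode reaches and what it does there. A state can therefore be visited in a constant fraction of all episodes, but only by those unwilling to explore it. We prove that this happens for every noise schedule bounded away from zero, and that it rules out the WTD guarantee under the Dirichlet priors for which that guarantee was proved. We then examine three possible repairs: changing the index distribution, using independent indices, and changing the backup action.

## 2 Related Work

A single random scalar is known to suffice for exploration in bandits (Vaswani et al. 2020). In MDPs, the closest result is that of Xiong et al. (2022). Their algorithm shares one seed per episode, replans for that seed, and clips the values. It has regret $\widetilde O(H^2\sqrt{SAL}+H^4S^2A)$ with Hoeffding noise and a minimax leading term with Bernstein noise. This corresponds to the target $\tilde a$ and does not cover $\bar a$. Our upper bound matches their Hoeffding rate, without clipping and with tables that do not depend on the index.

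Uncertainty was propagated along a reference policy by O'Donoghue et al. (2018). Janz et al. (2019) showed that independent symmetric action values, with a common center at each state, execute a given sequence of $H$ actions with probability at most $2^{-H}$. Their remedy is to correlate the values. Our main lower bound concerns perfectly correlated values, allows optimistic initialization, and describes a permanent failure. Our result for independent indices uses the nested-logarithm mechanism found for tree search by Coquelin and Munos (2007); see also Orseau and Munos (2024).

Banihashem et al. (2023) showed that a small fraction of sufficiently optimistic agents rescues a myopic population in a bandit. Our examples show that this can fail once agents choose which states they reach. Optimistic bootstrapping is standard (Azar, Osband and Munos 2017; Rashid et al. 2020), and Wahab, Kumaraswamy and White (2026) compare it empirically with greedy bootstrapping for value bonuses. We know of no earlier regret analysis of the PIN rule.

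## 3 Analysis of Mean-Greedy Index Sampling

### 3.1 Markov Decision Process Setup

We consider episodic MDPs with stages $h=0,\dots,H-1$, $S$ states per stage and $A$ actions. Playing $a$ at $(h,x)$ produces an *outcome* $(r,x')$, with reward $r\in[0,1]$. Let $V^\pi$ and $V^*$ be the value of a policy $\pi$ and the optimal value, averaged over the initial state. If $\pi^l$ is the policy of episode $l$, then

$$\mathrm{Regret}(L)=\mathbb E\sum_{l=1}^L\big(V^*-V^{\pi^l}\big).$$

Its average over a prior on MDPs is $\mathrm{BayesRegret}(L)$.

### 3.2 Algorithm for Tabular RL

Fix a prior weight $\beta\ge1$ and a prior mean $\bar\theta\in\mathbb R$, and write

$$\lambda(n)=\frac{\beta}{n+\beta},\qquad b(n)=\frac{\sqrt n+\sqrt\beta}{n+\beta}\le\sqrt{\frac2{n+\beta}}.$$

Let $\mathcal D$ list the $n$ outcomes observed so far at $(h,x,a)$. Starting from zero at stage $H$, define

$$\nu(h,x,a)=\frac{\beta\bar\theta+\sum_{(r,x')\in\mathcal D}\big(r+\nu(h+1,x',\hat a)\big)}{n+\beta},\tag{1}$$

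$$m(h,x,a)=b(n)+\frac{\sum_{(r,x')\in\mathcal D}m(h+1,x',\hat a)}{n+\beta}.\tag{2}$$

The *backup action* $\hat a$ maximizes $(\nu+\zeta\sigma_l m)(h+1,x',\cdot)$. Here $\sigma_l$ is the noise scale of episode $l$, and we call $\zeta\in\mathbb R$ the *anchor*.

**Algorithm 1: $\mathsf{PIN}(\zeta)$.** In episode $l=1,2,\dots$:

1. Choose $\sigma_l>0$ and compute the tables (1) and (2).
2. Draw $z_l\sim\mathcal N(0,1)$ and set $w_l=\sigma_lz_l$.
3. Act greedily on $\nu+w_lm$ throughout the episode, and store the outcomes.

Ties go to the action with the smallest label. The *noise schedule* $(\sigma_l)$ may depend on $L$ and on past episodes.

The algorithm $\mathsf{PIN}(0)$ is the shared-index recursion from which Tan et al. derive PINs, with their replacement of $\tilde a$ by $\bar a$. Our $m$ is theirs divided by $\sigma$.

### 3.3 Regret Lower Bound

The following theorem is our main result.

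**Theorem 1.** *Fix $\beta\ge1$, $\zeta\le0$ and $\underline\sigma>0$. The following statements hold for $\mathsf{PIN}(\zeta)$, uniformly over all noise schedules with $\sigma_l\ge\underline\sigma$.*

*(a) There is a fixed MDP with $H=3$, two actions and binary rewards such that, for every $\bar\theta$, there are $c>0$ and $T$ with $\mathrm{Regret}(L)\ge c(L-T)$ for all $L$.*

*(b) Let $\bar\theta=0$ and $\delta\in(0,1)$. There are an MDP with $H=3$ and $V^*>0$, and a number $T$, such that with probability at least $1-\delta$ we have $V^{\pi^l}\le\delta V^*$ in all but $T$ episodes.*

The complete proof is in Appendix A. We describe the construction and the mechanism here.

**The fork.** Let $K=144$ and $s\in(0,1]$.

- At the root, neither action pays a reward. Action 0 (*narrow*) leads to middle state $0$. Action 1 (*wide*) leads to middle state $j\in\{1,\dots,K\}$ with probability $p_j\ge1/(2K)$.
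- At each middle state, action 0 pays $s$, action 1 pays $0$, and both lead to the *sink*. There is one exception. Action 1 at middle state $0$ (the *risky* action) instead pays $1$ and leads to the *goal* with probability $q$.
- At the last stage, both actions pay $0$ at the sink and $1$ at the goal.

A policy that plays the risky action has value $2q$. Every other deterministic policy has value at most $s$.

**Sorting by index.** Suppose the first trials of the risky action fail. It then ceases to be the backup action, so its uncertainty no longer reaches the root. The two root actions have almost equal means. The wide one has the larger uncertainty, because its data are divided among $K$ states. Hence optimistic episodes go wide and pessimistic episodes go narrow. Both counts grow linearly, which preserves the order of the uncertainties. Inflating the noise changes nothing, since it does not change the sign of the index.

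The construction uses a tie between the branches. Dirichlet priors can put enough mass near such ties to give a Bayesian lower bound.

**Corollary 1.** *Fix $\beta\ge3$, $\bar\theta$, $\zeta\le0$ and $\underline\sigma>0$. There are $c>0$ and $L_0$ with the following property. For every $\delta\in(0,1]$ there is a prior on binary-reward MDPs with $(H,S,A)=(3,145,2)$, whose outcome distributions are independent Dirichlet with total mass $\beta$, such that*

$$\mathrm{BayesRegret}(L)\ge cL^{1-\delta}$$

*for $\mathsf{PIN}(\zeta)$, all $L\ge L_0$ and all schedules with $\sigma_l\ge\underline\sigma$.*

Taking $\delta=1/\log L$ makes the regret linear. In contrast, WTD with $\sigma^2=3H^2$ and $\bar\theta=H$ has Bayesian regret $\widetilde O(\sqrt L)$ uniformly over these priors (Tan et al. 2020, Theorem 1).

### 3.4 Other Index Distributions

One might remove the pessimistic episodes by using a positive index, or try heavier tails. At a constant noise scale, the episodes still sort themselves.

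**Theorem 2.** *There are two fixed MDPs, each with $H=2$, three states in total and two actions, with the following property. Fix any $\beta\ge1$, $\bar\theta$, $\zeta$ and constant $\sigma>0$, and let the $z_l$ be i.i.d. from any distribution on $\mathbb R$. Then on at least one of the two MDPs, $\liminf_L\mathrm{Regret}(L)/L>0$.*

Here the branches have the same shape and the same total reward, but one pays earlier. Shrinkage toward the prior gives that branch an advantage of order $1/l$, which suffices to keep the uncertainties from crossing. The proof is in Appendix B.

Independent indices do remove the sorting, but the gain is very small. Write $\log^{(j)}$ for the $j$-fold iterated logarithm.

**Theorem 3.** *Fix $\beta\ge1$, $\bar\theta$, $\zeta$ and constant $\sigma>0$. Keep the tables (1) and (2), but act in each episode with an independent standard Gaussian index at each $(h,x,a)$. Then $\mathrm{Regret}(L)=o(L)$ on every MDP. However, for each $H\ge2$ there are an MDP with $S=A=2$ and a constant $C$ such that, for all large $L$,*

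$$\mathrm{Regret}(L)\ge L\big/\big(\log^{(H-1)}L\big)^{C}.$$

The proof is in Appendix C.

## 4 Anchored Indexed Networks

If the agent replanned for each index, its value function would be convex and piecewise linear in that index. The affine function learned by $\mathsf{PIN}(\zeta)$ is a tangent to this function at $\zeta$. Moving the point of tangency to any positive index allows inflated noise to do its job.

**Theorem 4.** *Let $\zeta>0$, $\beta\ge1$, $\bar\theta=H$, $\iota=\log(4HS^2AL^2)$ and $\sigma_l=H\sqrt\iota/\zeta$. On every MDP, $\mathsf{PIN}(\zeta)$ satisfies*

$$\mathrm{Regret}(L)\le C\big(H^2\iota\sqrt{SAL}+H^4S^2A\,\iota^3\big),$$

*where $C$ depends only on $\beta$ and $\zeta$.*

The proof is in Appendix D. The policy played is in general not optimal for its own index, but it is one step of policy improvement from the backup policy. This implies that an episode whose index exceeds the anchor collects at least as much uncertainty as the backup policy would. These episodes pay for all the others.

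For network design, the change amounts to choosing the target action by $\arg\max(\nu+\zeta\sigma m)$. It needs no additional network or backward pass. Theorems 1 and 4 show that, among fixed anchors, exactly the positive ones can be made efficient by tuning the noise.

## 5 Conclusion

We showed that a shared index and a mean-greedy backup can together stop exploration permanently, and that the mean-greedy choice lies exactly at the boundary of the anchors that fail.

Our results concern exact tabular updates. They do not model the bootstrapped heads or random prior networks of PINs. The constant in Theorem 1(a) and the rewards in Theorem 1(b) are very small, so neither predicts a failure rate on a particular benchmark. It would be worthwhile to test whether a positive anchor keeps the training stability that motivated $\bar a$. The case of mean-greedy backups with both a positive index and a growing noise scale remains open.

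## A Proof of Theorem 1 and Corollary 1

All our lower bounds use a standard change of measure, in the spirit of Lai and Robbins (1985).

**Lemma 1.** *Suppose an MDP differs from a "null model" at only one state-action pair. Suppose the null outcome of that pair is deterministic and has probability $1-q$ in the MDP. If, in the null model, the pair is played at most $T$ times in $L\le\infty$ episodes with probability $p$, then the same event has probability at least $p(1-q)^T$ in the MDP.*

*Proof.* Draw the outcomes of this pair in advance, and share all other randomness between the two runs. With probability $(1-q)^T$, independently of the null run, the first $T$ outcomes equal the null outcome. The runs then agree until the pair is played a $(T+1)$-th time. ∎

### A.1 The Tables in the Null Model

We first study the fork with $s=1$ and $q=0$. Let $n_0,n_1$ be the counts of the root actions. Let $k_x$ be the number of visits to middle state $x$, and $k_{x,a}$ the count of action $a$ there. Let $\nu_\bot,m_\bot$ be the table entries of the backup action at the sink. Put

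$$g=\bar\theta-\nu_\bot,\qquad d(k)=b(k)-\lambda(k)m_\bot,$$

and note that $|g|\le|\bar\theta|$. At a middle state, (1) and (2) give

$$\nu(x,0)-\nu(x,1)=1+\lambda(k_{x,0})(g-1)-\lambda(k_{x,1})g,\qquad m(x,a)=m_\bot+d(k_{x,a}).\tag{3}$$

When the two counts are equal, action 0 is played whatever the index. Hence $k_{x,0}\ge k_{x,1}$ at all times.

Fix $\eta=\min(1,\underline\sigma)/3$ and a large integer $N$. We use the following terms.

- The sink is *settled* if both of its counts are at least $N$.
- A middle state is *settled* if $k_{x,0}\ge N$ and, unless $\bar\theta=0$, also $k_{x,1}\ge N$.
- A root action is *settled* if it has been played and every middle state it has reached is settled.
- The data are *spread* if $k_j\ge n_1/(4K)$ for $j=1,\dots,K$.

Write $\mu_a=m(\mathrm{root},a)-m_\bot$ and $\nu_a=\nu(\mathrm{root},a)$.

**Lemma 2.** *For $N$ large enough in terms of $\beta,\bar\theta,\eta$, the following hold whenever the sink is settled.*

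*(i) At a settled middle state, action 0 is the backup action, and it is played if $w_l\le\eta$.*

*(ii) A settled root action satisfies $|\nu_a-\nu_\bot-1|\le\eta\mu_a/20$. If it has reached only one state, then $1.9\le\sqrt{n_a}\,\mu_a\le2.5$.*

*(iii) If both root actions are settled and the data are spread, then $\sqrt{n_1}\,\mu_1\ge6.65$. If also $\bar\theta=0$ and $\mu_0=\mu_1$, then $\nu_0>\nu_1$.*

*Proof.* The function $b$ decreases on $[\beta,\infty)$ and is at least $b(0)$ on $[0,\beta]$. Take $N\ge\beta$ with $b(N)\le b(0)/2$, so that $m_\bot\le b(0)/2$. Since $\lambda(k)b(0)\le b(k)$, we get

$$b/2\le d\le b.\tag{4}$$

Differentiation shows that $d$ also decreases on $[\beta,\infty)$. Together these facts give $d(k)\le d(k')$ whenever $k\ge\max(N,k')$.

At a settled middle state, (3) now yields $0\le m(x,1)-m(x,0)\le\sqrt2$. For large $N$ it also yields $\nu(x,0)-\nu(x,1)\ge1/2$. Since $\zeta\le0$ and $\eta\sqrt2<1/2$, part (i) follows.

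For a settled root action, put $\omega_x=k_x/(n_a+\beta)$, where $x$ ranges over the states it has reached. By (i),

$$\mu_a=u_a+v_a,\qquad u_a=d(n_a),\qquad v_a=\sum_x\omega_xd(k_{x,0}),$$

$$\nu_a=\nu_\bot+1+(g-1)\Lambda_a,\qquad\Lambda_a=\lambda(n_a)+\sum_x\omega_x\lambda(k_{x,0}).$$

In what follows, $o(1)$ tends to zero as $N\to\infty$, uniformly in the data. For $k\ge N$ we have $\sqrt k\,d(k)=1+o(1)$ and $\lambda(k)=(\beta+o(1))d(k)^2$. Thus $\Lambda_a=o(1)\mu_a$ and $\sqrt{n_a}\,u_a=1+o(1)$. Since $k_x/2\le k_{x,0}\le k_x$,

$$(1-o(1))\Gamma_a\le\sqrt{n_a}\,v_a\le(\sqrt2+o(1))\Gamma_a,\qquad\Gamma_a=\sum_x\sqrt{k_x/n_a}.$$

For a single state $\Gamma_a=1$, and for spread data $\Gamma_1\ge\sqrt K/2=6$. This proves (ii) and the first claim of (iii).

For the last claim, $v_0/u_0$ lies in $[1-o(1),\sqrt2+o(1)]$, so

$$\Lambda_0=(\beta+o(1))(u_0^2+v_0^2)\le0.6\,\beta\mu_0^2.$$

On the other hand, $v_1\ge(6/7-o(1))\mu_1$. Since $\sum_x\omega_x\le1$, Cauchy–Schwarz gives

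$$\Lambda_1\ge(\beta-o(1))v_1^2\ge0.7\,\beta\mu_1^2.$$

If $\bar\theta=0$ then $g=0$, and the action with the smaller $\Lambda_a$ has the larger mean. ∎

### A.2 Sorting by Index

Call the data *trapped* if the sink and both root actions are settled, the data are spread, and $U=5n_0-n_1\ge0$. All middle states are then settled. Thus the trap can be left only if spread fails or $U$ becomes negative.

**Lemma 3.** *While the data are trapped, the risky action is not played. Starting from trapped data with $U=u$, the probability that $U$ is negative at the first exit from the trap is at most $(3/4)^u$.*

*Proof.* By Lemma 2, $\mu_0\le2.5\sqrt{5/n_1}\le0.85\mu_1$. Therefore

$$|\nu_0-\nu_1|\le\eta\mu_1/10<\eta(\mu_1-\mu_0).$$

The agent goes wide if $w_l\ge\eta$ and narrow if $w_l\le-\eta$. An episode that reaches middle state $0$ thus has $w_l<\eta$, and it plays action 0 by Lemma 2(i).

The narrow action has conditional probability at least $\mathbb P(z_l\le-1/3)>1/3$. Since $\frac13(3/4)^5+\frac23(4/3)<1$, the process $(3/4)^U$, stopped at the first exit, is a supermartingale. The maximal inequality gives the bound. ∎

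The tables are determined by the data and the backup actions, so only finitely many tables can occur in the first $T$ episodes. Hence there is a number $R(T)>0$, independent of the schedule, with the following property. In these episodes, wherever the two actions have different $m$, the larger $m$ is chosen if $w_l\ge R(T)$, and the smaller if $w_l\le-R(T)$.

### A.3 Proof of Part (a)

**Entering the trap.** Let $n$ be a large multiple of $K$. Consider any run of the null model with these two properties:

- The agent always plays an action with the largest $m$.
- The first $n$ wide plays lead to state 1, and the next $n$ cycle through $1,\dots,K$.

At the sink $m$ equals $b$ of the count. While one count is below $k$, the other action is played only if its own $b$ is at least $\min_{i<k}b(i)$. Thus both counts diverge, and $m_\bot\to0$, at a rate depending only on $\beta$. By (3) and (4), the same argument applies at the middle states once the sink is settled. So there is $N_1=N_1(\beta,N)$ such that the sink is settled after $N_1$ episodes, and each middle state is settled after $N_1$ visits.

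For $n_0\ge N_1$ we have $m(\mathrm{root},0)\le m_\bot+2.5/\sqrt{n_0}$, which tends to zero as $n_0$ grows. While $n_1<2n$ we have $m(\mathrm{root},1)\ge\min_{i<2n}b(i)$. Hence the $2n$-th wide play occurs within a number $T$ of episodes that depends only on $n,\beta,N$.

At the $n$-th wide play,

$$b(n_0)\le m(\mathrm{root},0)\le m(\mathrm{root},1)\le m_\bot+2.5/\sqrt{n-1}.$$

For large $n$ this forces $n_0\ge N_1$. Lemma 2(ii) then gives $1.9/\sqrt{n_0}\le2.5/\sqrt{n-1}$, so $n_0\ge n/2$. If also $n\ge KN_1$, then just after the $2n$-th wide play,

$$\text{the data are trapped},\qquad U\ge n/2,\qquad k_j-\frac{n_1}{4K}\ge\frac n{2K}\quad(1\le j\le K).\tag{5}$$

The indices and the successive wide outcomes are independent. So, for every schedule, the probability that the $2n$-th wide play occurs by episode $T$ and is followed by (5) is at least

$$c_0=\mathbb P\big(z_1\ge R(T)/\underline\sigma\big)^T(2K)^{-2n}.$$

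**Staying in the trap.** Over later wide plays, $k_j-n_1/(4K)$ is a random walk. Its increments have range $1$ and mean at least $1/(4K)$. By Hoeffding's lemma, the exponential of $-2/K$ times this walk is a supermartingale. The walk therefore ever becomes negative with probability at most $e^{-n/K^2}$.

By Lemma 3, the probability of leaving the trap after (5) is at most $(3/4)^{n/2}+Ke^{-n/K^2}$. Fix $n$ large enough that this is at most $1/2$. With probability at least $c_0/2$, the risky action is then played at most $T$ times in total.

Now take $s=1$ and any $q\in[2/3,3/4]$. By Lemma 1, the same event has probability at least $c_1=4^{-T}c_0/2$. Each episode without the risky action loses at least $1/3$. Hence $\mathrm{Regret}(L)\ge c_1(L-T)/3$, uniformly over these $q$ and over $p_j\ge1/(2K)$. ∎

### A.4 Proof of Part (b)

Take $p_j=1/K$. We first find $T$ and $\Sigma$ such that, in the null model with all $\sigma_l\ge\Sigma$, the risky action is played at most $T$ times with probability at least $1-\delta/2$.

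Draw the wide outcomes in advance. By the strong law, there is $n_*\ge8KN$ such that the event $\mathcal B$, that every prefix of length at least $n_*$ is spread, has probability at least $1-\delta/4$. Call an episode *late* if it starts with the sink settled and $n_0,n_1\ge n_*$.

Given $T$, set $\Sigma=\max(3R(T),\underline\sigma)$. Then each of the events $w_l\ge R(T)$ and $w_l\le-R(T)$ has conditional probability at least $1/3$.

**Most episodes are late.** Once the sink is settled, $\mu_a\ge b(n_a)/2$. Also $\mu_a\le C/\sqrt{n_a}$ for a constant $C$, because every middle state with $k_x\ge2N$ is settled and each other one contributes $O(1/n_a)$. Hence there is $l_0$, independent of $T$, such that in episodes $l\ge l_0$:

- A sink action with count below $N$ has strictly larger $m$ than the other action.
- If the sink is settled, the same holds for a root action with count below $n_*$.

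For $l\le T$, such an action is played with conditional probability at least $1/3$. So the expected number of episodes up to $T$ that are not late is at most $l_0+6N+6n_*$.

**Late episodes fill the narrow branch.** In a late episode $l\le T$ with spread data, both root actions are settled. If $\mu_0\ne\mu_1$, the narrow action has conditional probability at least $1/3$. If $\mu_0=\mu_1$, it is played surely, by Lemma 2(iii).

Apply Markov's inequality to the number of episodes that are not late, and Azuma's inequality to the narrow plays. On $\mathcal B$, outside an event whose probability tends to zero as $T\to\infty$, episode $T$ is late and $n_0\ge0.3T$ after it. The data are then trapped with $U\ge0.8T$. Lemma 3 gives the claim for large $T$.

**Rescaling.** Set $q=\delta/(2T)$ and $s=\min(\delta q,\underline\sigma/\Sigma)$. Since $\bar\theta=0$, the null model with reward $s$ and noise $\sigma_l$ produces the same actions as the one with reward $1$ and noise $\sigma_l/s\ge\Sigma$. By Lemma 1, the risky action is played at most $T$ times with probability at least $(1-\delta/2)(1-q)^T\ge1-\delta$. Every other episode has value at most $s\le\delta V^*$. ∎

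### A.5 Proof of Corollary 1

Take the fork with $s=1$, and pad each stage to $S=145$ states using unreachable states with deterministic outcomes. Put $\alpha=\delta/(6S)$. At each of the $6S$ triples $(h,x,a)$, divide Dirichlet mass $\beta-\alpha$ equally among the outcomes possible in the fork. Divide mass $\alpha$ equally among the remaining *stray* outcomes.

The stray probability of a triple is $\mathrm{Beta}(\alpha,\beta-\alpha)$, which is stochastically smaller than $\mathrm{Beta}(\alpha,1)$. So all stray probabilities are at most $1/L$ with prior probability at least $L^{-6S\alpha}=L^{-\delta}$.

Given a sampled MDP $\mathcal M$, let $\mathcal M'$ be obtained by conditioning each outcome on not being stray. By the neutrality of the Dirichlet distribution, $\mathcal M'$ is independent of the stray probabilities, and its outcome distributions are Dirichlet with parameters in a compact set of positive vectors. Thus $\mathcal M'$ is a fork with $p_j\ge1/(2K)$ and $q\in[2/3,3/4]$ with probability at least some $c_2>0$ that does not depend on $\delta$.

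On these two events, any history of $L$ episodes of $\mathcal M'$ is at least $(1-1/L)^{3L}\ge1/64$ times as likely under $\mathcal M$. Policy values in the two MDPs differ by at most $9/L$. For $L\ge\max(T,216)$, part (a) therefore gives

$$\mathrm{BayesRegret}(L)\ge c_2L^{-\delta}\cdot\frac{c_1}{64}\cdot\frac{L-T}4.\qquad∎$$

## B Proof of Theorem 2

Let $s_0=1/3$ and $s_1=2/3$. In the null model, root action $a\in\{0,1\}$ pays $1-s_a$ and leads to state $a$. There, action 0 (safe) pays $s_a$ and action 1 (risky) pays $0$. The MDP $\mathcal M_a$ differs only in that the risky action at state $a$ pays $\mathrm{Bernoulli}(3/4)$. An episode of $\mathcal M_a$ that omits this action loses at least $1/12$.

Let $E$ be the event, in the null model, that both risky actions are played infinitely often. By Lemma 1, it suffices to show that $\mathbb P(E)=0$. We work on $E$ and take $l$ large.

**The tables.** Let $n_a$ be the root counts and $k_a$ the safe counts. As in Appendix A.1, $k_a\ge n_a/2$. All counts diverge, so the safe actions are eventually the backup actions. At each state the safe action has an advantage in mean tending to $s_a$, and the risky action has a nonnegative advantage in $m$ tending to zero. Hence there are numbers $R_l\to\infty$ such that

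$$\text{a risky action is played only if }w_l\ge R_l.\tag{6}$$

The strong law then gives $n_a-k_a=o(l)$. The entries at the root are

$$m_a=b(n_a)+(1-\lambda(n_a))\,b(k_a),$$

$$\nu_a=1+\lambda(n_a)(\bar\theta-1)+(1-\lambda(n_a))\,\lambda(k_a)(\bar\theta-s_a).$$

Set $X_l=l(m_1-m_0)$ and $G_l=l(\nu_0-\nu_1)$. Root action 0 is played exactly when $w_lX_l\le G_l$.

Write $n_-$ and $n_+$ for the smaller and larger root count. We have $|G_l|=O(l/n_-)$ and $1.9\le\sqrt{n_a}\,m_a\le2.5$. So if $n_+\ge2n_-$, then $|X_l|\ge0.1\,l/\sqrt{n_-}$, and $X_l$ has the sign of $n_0-n_1$. Three facts follow.

1. For each $\epsilon>0$, the ratio $|G_l/X_l|$ is bounded over large $l$ with $|X_l|\ge\epsilon$. To see this, treat $n_+\ge2n_-$ and $n_+<2n_-$ separately.
2. If $n_+\le3n_-$, then $|X_{l+1}-X_l|=O(l^{-1/2})$. Otherwise $X_l$ and $X_{l+1}$ have the same sign and absolute value at least $0.1\sqrt l$. So $X$ enters or crosses a bounded interval only by steps of size $o(1)$.
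3. While $X_l$ lies in a fixed bounded interval, all four counts $n_a,k_a$ equal $l/2+o(l)$. Indeed, $n_+<2n_-$ gives $m_a\sim2/\sqrt{n_a}$, and hence $n_0\sim n_1$. It follows that $G_l=2\beta/3+o(1)$. Moreover, playing root action 0 and then the safe action increases $X$ by $(\sqrt8+o(1))l^{-1/2}$, and every episode changes $X$ by at most $(\sqrt8+o(1))l^{-1/2}$.

**The uncertainties stop crossing.** Choose $W>0$ with $\mathbb P(|w_l|\le W)\ge3/4$, and put $\epsilon=\beta/(8W)$. If $|X_l|\le4\epsilon$ and $|w_l|\le W$, then $w_lX_l\le\beta/2<G_l$. The agent then plays root action 0, followed by the safe action because of (6).

By Hoeffding's inequality and Borel–Cantelli, almost surely for all large $l$, at least two thirds of the $\lceil l^{1/4}\rceil$ indices starting at $l$ satisfy $|w|\le W$. Suppose $|X_l|\le3\epsilon$. By fact 3, $X$ stays within $O(l^{-1/4})$ of $X_l$ during this window, and ends at least $l^{-1/4}/2$ higher. These gains have a divergent sum over consecutive windows. Thus $X$ rises above $3\epsilon$ without first falling below $X_l-o(1)$.

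By fact 2, every later return to $[-3\epsilon,3\epsilon]$ occurs at height $3\epsilon-o(1)$, and the same argument applies again. If there is no late visit to this interval, fact 2 shows that the sign of $X$ is eventually constant. In all cases, either $X_l\ge2\epsilon$ for all large $l$, or $X_l\le-2\epsilon$ for all large $l$.

In the first case, state 0 is reached only when $w_l\le G_l/X_l$. In the second case, the same is true of state 1. By fact 1 this threshold is bounded. By (6), the risky action at that state is played only finitely often, which contradicts the definition of $E$. ∎

## C Proof of Theorem 3

**Sublinear regret.** The tables are bounded. The indices at a state are independent of everything that happened before the agent reached it. Suppose a state is visited infinitely often but one of its actions is not. That action has $m$ bounded away from zero, so its conditional probability on each visit is bounded away from zero. This contradicts the conditional Borel–Cantelli lemma.

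By forward induction, every reachable pair is almost surely played infinitely often. By backward induction, $m\to0$ and $\nu\to Q^*$ on these pairs. Hence the probability that $\pi^l$ is optimal tends to one.

**Lower bound.** Stage $h$ has states $c_h$ and $o_h$, and episodes start at $c_0$. Action 0 pays $1/(2H)$ and leads to $o_{h+1}$. Action 1 pays $0$ and leads from $c_h$ to $c_{h+1}$, and from $o_h$ to $o_{h+1}$. This is the null model. In the actual MDP, action 1 at $c_{H-1}$ pays $\mathrm{Bernoulli}(3/4)$, and an episode that omits it loses at least $1/4$.

In the null model, action 0 is better by $1/(2H)$ at every state. By the first part, it is eventually the backup action at every reachable state, with an advantage in mean of at least $1/(4H)$. Its conditional probability tends to one. By the martingale strong law, it eventually accounts for at least half of the visits to each reachable state.

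From then on, let $k$ be the count of action 1 at $c_h$. Action 0 there has count at least $k$. Along the two backup paths from $c_h$, each count is at least half of the preceding one. Both uncertainties at $c_h$ are therefore at most $H\sqrt{2^{H+1}/k}$. By the Gaussian tail bound, action 1 has conditional probability at most $e^{-\kappa k}$, where $\kappa>0$ depends only on $H$ and $\sigma$.

At the $t$-th visit to $c_h$, this probability is at most $t^{-2}$ whenever $k\ge(2/\kappa)\log t$. Conditional Borel–Cantelli gives $k\le(3/\kappa)\log t$ for all large $t$.

For $h<H-1$, the count $k$ is also the number of visits to $c_{h+1}$, so the bound can be iterated. Almost surely, for all large $L$, action 1 at $c_{H-1}$ is played at most $T_L=\lceil(4/\kappa)\log^{(H)}L\rceil$ times in $L$ episodes. This event thus has probability at least $1/2$ for large $L$. By Lemma 1,

$$\mathrm{Regret}(L)\ge\tfrac18\,4^{-T_L}(L-T_L),$$

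which gives the stated bound. ∎

## D Proof of Theorem 4

Fix an episode and put $t=\zeta\sigma=H\sqrt\iota$. At a triple with count $n$, of which $n(x')$ outcomes led to $x'$, define

$$\tilde r=\frac{\beta H+\sum_{(r,x')\in\mathcal D}r}{n+\beta},\qquad\tilde P(x')=\frac{n(x')}{n+\beta},\qquad\xi=\frac{S(2H\iota+\beta)}{n+\beta}.$$

For a function $f$ on triples, let $J^\pi(f)$ be its expected sum over an episode under $\pi$ and the true kernel $P$. Let $\tilde J^\pi(f)$ be the same sum under the substochastic kernel $\tilde P$. Write $\nu^\pi=\tilde J^\pi(\tilde r)$ and $m^\pi=\tilde J^\pi(b)$. Finally, put

$$e=\tilde r+\tilde PV^*_{h+1}-Q^*_h,\qquad\Delta=V^*_h-Q^*_h\in[0,H].$$

Telescoping in the two models gives, for every $\pi$,

$$V^*-V^\pi=J^\pi(\Delta),\qquad\nu^\pi-V^*=\tilde J^\pi(e)-\tilde J^\pi(\Delta).\tag{7}$$

### D.1 Concentration

This step follows the standard analysis of Azar et al. (2017). Apply Hoeffding's and Bernstein's inequalities with a union bound. With probability at least $1-1/L$, for all triples, all $x'$ and all $n\le L$,

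$$\Big|\sum_{i\le n}\big(r_i+V^*_{h+1}(x_i')-Q^*_h\big)\Big|\le t\sqrt n,\qquad|n(x')-nP(x')|\le\sqrt{2nP(x')\iota}+\iota.$$

Call the episode *good* if these inequalities hold for the data at its start. In a good episode,

$$-tb\le e\le(t+H\sqrt\beta)\,b,\qquad|\tilde P(x')-P(x')|\le\frac{P(x')}{2H}+\frac\xi S.\tag{8}$$

Let $0\le f\le F$, and let $v\in[0,HF]^S$ be a next-stage value function for $\tilde J^\pi(f)$. By (8), $|\tilde Pv-Pv|\le Pv/(2H)+HF\xi$. Unroll this inequality under $P$, using $(1+\frac1{2H})^H\le2$ and $(1-\frac1{2H})^H\ge\frac12$. We obtain

$$\tilde J^\pi(f)\le2J^\pi(f)+2HFJ^\pi(\xi),\qquad J^\pi(f)\le2\tilde J^\pi(f)+2HFJ^\pi(\xi).\tag{9}$$

### D.2 Acting on a Tangent

Let $\hat\pi$ be the backup policy, and let $\pi=\pi(w)$ be the policy played when $w_l=w$. Write $\mathbb E_w$ for the expectation over the current index, and put $p=\mathbb P(z_l>\zeta)$.

**Lemma 4.** *In a good episode, $\mathbb E_w[V^*-\nu^\pi]\le\mathbb E_w[(t/p+|w|)\,m^\pi]$.*

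*Proof.* By (1) and (2), $\hat\pi$ is optimal under $\tilde P$ for the reward $\tilde r+tb$. Also, $\nu+wm$ is the action-value function of $\hat\pi$ for the reward $\tilde r+wb$. Policy improvement and the optimality of $\hat\pi$ give, respectively,

$$\nu^\pi+wm^\pi\ge\nu^{\hat\pi}+wm^{\hat\pi},\qquad\nu^\pi+tm^\pi\le\nu^{\hat\pi}+tm^{\hat\pi}.\tag{10}$$

Subtracting shows that $m^\pi\ge m^{\hat\pi}$ whenever $w>t$. Hence $m^{\hat\pi}\le\mathbb E_w[m^\pi]/p$.

For an optimal policy $\pi^*$, (7) and (8) give $V^*\le\nu^{\pi^*}+tm^{\pi^*}\le\nu^{\hat\pi}+tm^{\hat\pi}$. With the first inequality of (10), this yields

$$V^*-\nu^\pi\le(t-w)m^{\hat\pi}+wm^\pi.$$

Take expectations, noting that $\hat\pi$ does not depend on $w$ and that $\mathbb E_w[w]=0$. ∎

### D.3 Towards the Regret Bound

Below, $C$ depends only on $\beta$ and $\zeta$. We have $m^\pi\le\sqrt2H$ and $\mathbb E[|w|\mathbf 1\{|w|>\sigma\sqrt{2\iota}\}]\le\sigma e^{-\iota}$. So in a good episode, (7), (8) and Lemma 4 give

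$$\mathbb E_w\tilde J^\pi(\Delta)\le CH\iota\,\mathbb E_w[m^\pi]+\sqrt2H\sigma e^{-\iota}.$$

Applying (9) to $f=\Delta$ and to $f=b$, we obtain

$$\mathbb E_w[V^*-V^\pi]\le CH\iota\,\mathbb E_wJ^\pi(b)+CH^2\iota\,\mathbb E_wJ^\pi(\xi)+3H\sigma e^{-\iota}.$$

Summed over all episodes, the last term contributes at most $\sigma$. Episodes that are not good contribute at most $H$ in expectation. Along every run, summing over the successive visits to each triple gives

$$\sum_{l,h}b\le2\sqrt2\,H\sqrt{SAL},\qquad\sum_{l,h}\xi\le HS^2A(2H\iota+\beta)(1+\log L).$$

The expectations of these two sums are $\mathbb E\sum_lJ^{\pi^l}(b)$ and $\mathbb E\sum_lJ^{\pi^l}(\xi)$. Therefore

$$\mathrm{Regret}(L)\le C\big(H^2\iota\sqrt{SAL}+H^4S^2A\,\iota^3\big).\qquad∎$$
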